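\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}

\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\dt}{\frac{d}{dt}}
\newcommand{\ds}{\frac{d}{ds}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bg}{{\mathbf g}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bF}{{\mathbf F}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bN}{{\mathbf N}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bbeta}{\bm{\eta}}
\newcommand{\bomega}{\bm{\omega}}
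\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bUpsilon}{\bm{\Upsilon}}

\title{\LARGE \bf An Elementary Proof of Exact IMU Error Propagation and Preintegration Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrau and Bonnabel obtained two exact formulas for an inertial measurement unit (IMU) in a uniform gravity field. The first writes the error in orientation, velocity and position, under noise acting multiplicatively on $SE_2(3)$, as a product of exponentials of linearly propagated vectors. The second preintegrates the IMU equations on an Earth rotating at a constant rate. We prove both in full by differentiating in $\RR^3$. The first holds because the Jacobian of an IMU step, read in the body frame, is the same at every state. The second holds because a certain vector has zero second derivative. The proofs use no group affine theory, no automorphism, no closed form of the exponential and no embedding in the Galilean group.
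\end{abstract}

Exponential coordinates are now a standard way to describe uncertain poses in robotics \cite{long,barfoot}. An IMU adds velocity to the state, and the resulting extended poses form the group $SE_2(3)$ of \cite{bb17}. In \cite{bb20}, Barrau and Bonnabel showed how errors on extended poses evolve. Their central result is an exact formula for the accumulation of errors \cite[Prop.~5]{bb20}, whose noise free case is the log-linear property \cite[Prop.~4]{bb20}. They also extended the preintegration of \cite{lupton,forster} to the rotating Earth \cite[Prop.~3]{bb20}.

The proofs we know of first exhibit an algebraic structure, and then deduce the formulas from it. In \cite{bb20}, and later in \cite{brossard,chang,berkane}, this structure is an automorphism of $SE_2(3)$ coming from the theory of group affine systems \cite{bb17,bb19}. The shortest route available passes to the ten dimensional Galilean group, where the automorphism becomes a conjugation. For that formulation see \cite{fourmy,goppert,delama} on flat Earth and \cite{mahony} on rotating Earth.

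In this paper we show that no such structure has to be found. The guiding fact is that a function with constant derivative is affine. Our contributions are two proofs:
\begin{itemize}
\item We obtain the error accumulation formula, for errors and noises of any size, from the Jacobian of one IMU step. This is a three line computation that an extended Kalman filter requires anyway.
\item We obtain the preintegration formulas, for constant Earth rate and uniform gravity, by integrating $\ddot\bZ=0$. Neither the formulas nor the auxiliary velocity of \cite{bb20} need be known beforehand.
\end{itemize}
The two proofs are independent. Beyond elementary calculus, they rely only on existence and uniqueness for linear differential equations. The formulas are those of \cite{bb20}, and the principles we apply are classical, see Remarks \ref{rem:frame} and \ref{rem:credit}. What we contribute is the shorter derivation.

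Section \ref{sec1} sets the notation and the model. Section \ref{sec2} treats preintegration, and Section \ref{sec3} treats error propagation. Both sections include a comparison with earlier proofs.

\section{Extended poses and IMU equations}\label{sec1}

\subsection{Preliminary: Exponential Curves in $SE_2(3)$}

For $\bphi\in\RR^3$, let $\bphi_\times$ be the matrix of the cross product with $\bphi$. As rotations preserve cross products,
\begin{equation}\label{cross}
\bA\,\bphi_\times\bA^T=(\bA\bphi)_\times\qquad\text{for all }\bA\in SO(3).
\end{equation}
An extended pose $\bT=(\bR,\bV,\bX)\in SO(3)\times\RR^3\times\RR^3$ and a vector $\bxi=(\bphi,\bv,\bx)\in\RR^9$ are represented by the $5\times5$ matrices
$$
\bT=\begin{pmatrix}\bR&\bV&\bX\\0&1&0\\0&0&1\end{pmatrix},\qquad
\bxi^\wedge=\begin{pmatrix}\bphi_\times&\bv&\bx\\0&0&0\\0&0&0\end{pmatrix}.
$$
The matrices $\bT$ form the group $SE_2(3)$. We set $\exp(\bxi):=\exp_m(\bxi^\wedge)$, with $\exp_m$ the matrix exponential. The curve $\bT(s)=\bT(0)\exp(s\bxi)$ is the unique solution, for the given $\bT(0)$, of the linear equation $\ds\bT=\bT\bxi^\wedge$. Block by block, this equation is
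\begin{equation}\label{curve}
\ds\bR=\bR\bphi_\times,\qquad \ds\bV=\bR\bv,\qquad \ds\bX=\bR\bx.
\end{equation}
Exponential curves are thus the curves whose rate of change is constant in the body frame. Our proofs use no other property of the exponential.

\subsection{IMU Equations and Preintegrated Quantities}

Let the Earth rotation vector $\Omega$ and the gravity vector $\bg$ be constant. Let the angular velocity $\bomega_t$ and the specific acceleration $\ba_t$, both in the body frame, be locally integrable in $t$. Orientation, velocity and position obey
\begin{equation}\label{nav}
\begin{aligned}
\dot\bR_t&=-\Omega_\times\bR_t+\bR_t(\bomega_t)_\times,\\
\dot\bV_t&=\bg+\bR_t\ba_t-2\Omega_\times\bV_t-\Omega_\times^2\bX_t,\qquad \dot\bX_t=\bV_t.
\end{aligned}
\end{equation}
Solutions are absolutely continuous and satisfy the equations almost everywhere. The system is affine in the unknowns, so each initial state has exactly one solution. Flat Earth is the case $\Omega=0$.

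The preintegrated quantities $\bUpsilon_t=(\bR^\upsilon_t,\bV^\upsilon_t,\bX^\upsilon_t)$ and $\bGamma_t=(\bGamma^R_t,\bGamma^v_t,\bGamma^x_t)$ both start from $(I_3,0,0)$, and are defined by
\begin{align}
\dot\bR^\upsilon_t&=\bR^\upsilon_t(\bomega_t)_\times,&
\dot\bV^\upsilon_t&=\bR^\upsilon_t\ba_t,&
\dot\bX^\upsilon_t&=\bV^\upsilon_t,\label{ups}\\
\dot{\bGamma}^R_t&=-\Omega_\times\bGamma^R_t,&
\dot{\bGamma}^v_t&=\bg-\Omega_\times\bGamma^v_t,&
\dot{\bGamma}^x_t&=\bGamma^v_t-\Omega_\times\bGamma^x_t.\label{gam}
\end{align}
They belong to $SE_2(3)$, as $(\bomega_t)_\times$ and $\Omega_\times$ are skew symmetric, and they do not depend on the state.

\section{Preintegration on rotating Earth by double integration}\label{sec2}

To preintegrate \eqref{nav} is to express its solution through $\bUpsilon_t$, $\bGamma_t$ and the initial state. The Coriolis and centrifugal terms are due to the rotation of the axes, so we undo that rotation.

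\begin{prop}[Preintegration on rotating Earth]\label{prop:pre}
Let $\bV_0':=\bV_0+\Omega_\times\bX_0$. The solution of \eqref{nav} starting from $(\bR_0,\bV_0,\bX_0)$ is
\begin{equation}\label{pre}
\begin{aligned}
\bR_t&=\bGamma^R_t\bR_0\bR^\upsilon_t,\\
\bV_t&=\bGamma^v_t+\bGamma^R_t\big(\bV_0'+\bR_0\bV^\upsilon_t\big)-\Omega_\times\bX_t,\\
\bX_t&=\bGamma^x_t+\bGamma^R_t\big(\bX_0+t\bV_0'+\bR_0\bX^\upsilon_t\big).
\end{aligned}
\end{equation}
\end{prop}

\paragraph{Proof}
Let $\bQ_t:=\exp_m(t\Omega_\times)=(\bGamma^R_t)^{-1}$, so that $\dt(\bQ_t\by_t)=\bQ_t(\dot\by_t+\Omega_\times\by_t)$ for any vector or matrix $\by_t$. Then $\bQ_t\bR_t$ solves the same linear equation as $\bR_0\bR^\upsilon_t$, with the same initial value. Hence $\bQ_t\bR_t=\bR_0\bR^\upsilon_t$, which is the first formula. Next we define $\bZ_t$ and differentiate it twice, using \eqref{nav}--\eqref{gam}:
\begin{align*}
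\bZ_t&:=\bQ_t(\bX_t-\bGamma^x_t)-\bR_0\bX^\upsilon_t,\\
\dot\bZ_t&=\bQ_t(\bV_t+\Omega_\times\bX_t-\bGamma^v_t)-\bR_0\bV^\upsilon_t,\\
\ddot\bZ_t&=\bQ_t\underbrace{(\dot\bV_t+2\Omega_\times\bV_t+\Omega_\times^2\bX_t-\bg)}_{=\,\bR_t\ba_t}-\bR_0\bR^\upsilon_t\ba_t=0.
\end{align*}
As $\bZ_0=\bX_0$ and $\dot\bZ_0=\bV_0'$, we get $\dot\bZ_t=\bV_0'$ and $\bZ_t=\bX_0+t\bV_0'$. Multiplied by $\bGamma^R_t$, these are the other two formulas. $\blacksquare$

\medskip
This is \cite[Prop.~3]{bb20}. For $\Omega=0$ we have $\bGamma_t=(I_3,t\bg,\frac12t^2\bg)$, and \eqref{pre} is flat Earth preintegration.

\begin{rem}\label{rem:frame}
Passing to nonrotating axes is textbook mechanics. Integration in axes frozen at the initial time is also common in navigation, see e.g.\ \cite{wupan,lupton}. In \cite{bb20}, \eqref{pre} is found through a change of velocity that makes \eqref{nav} group affine, and is then verified by substitution. In the Galilean formulation one changes the velocity, recasts \eqref{nav} as a two sided $5\times5$ linear equation, solves it as a product of three matrices, identifies the outer factors with \eqref{ups} and \eqref{gam}, and multiplies out. The two derivatives of $\bZ_t$ replace these steps, and the auxiliary velocity $\bV_0'$ appears as a constant of integration.
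\end{rem}

\section{Exact error propagation by differentiation}\label{sec3}

We now turn to the main result. Here we differentiate with respect to the state rather than time.

\subsection{Discrete Time Model}

Let $\Phi(\bR,\bV,\bX):=(\bR,\bV,\bX+\Delta t\,\bV)$. Given \emph{arbitrary} elements $\bGamma=(\bGamma^R,\bGamma^v,\bGamma^x)$ and $\bUpsilon=(\bR^\upsilon,\bV^\upsilon,\bX^\upsilon)$ of $SE_2(3)$, we call $h(\bT):=\bGamma\Phi(\bT)\bUpsilon$ an \emph{IMU step}. Its components are
\begin{equation}\label{step}
\begin{aligned}
\bR^+&=\bGamma^R\bR\bR^\upsilon,\\
\bV^+&=\bGamma^v+\bGamma^R(\bV+\bR\bV^\upsilon),\\
\bX^+&=\bGamma^x+\bGamma^R(\bX+\Delta t\,\bV+\bR\bX^\upsilon).
\end{aligned}
\end{equation}
By \eqref{pre}, the exact evolution over a time $\Delta t$ on flat Earth is an IMU step. This is the case considered in \cite[Props.~4 and 5]{bb20}. On rotating Earth the same holds for the state $(\bR,\bV+\Omega_\times\bX,\bX)$, so what follows applies there too.

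Write $\bA:=(\bR^\upsilon)^T$. To the step $h$ we attach the $9\times9$ matrix $\bF$ given by
\begin{equation}\label{F}
\bF(\bphi,\bv,\bx):=\Big(\bA\bphi,\ \ \bA(\bv+\bphi_\times\bV^\upsilon),\ \ \bA(\bx+\Delta t\,\bv+\bphi_\times\bX^\upsilon)\Big).
\end{equation}

\begin{rem}
This is the matrix written $Ad_{\bUpsilon^{-1}}F$ in \cite{bb20}, where
\begin{align*}
F(\bphi,\bv,\bx)&=(\bphi,\ \bv,\ \bx+\Delta t\,\bv),\\
Ad_{(\bR,\bV,\bX)}(\bphi,\bv,\bx)&=(\bR\bphi,\ \bV_\times\bR\bphi+\bR\bv,\ \bX_\times\bR\bphi+\bR\bx).
\end{align*}
Indeed $\bUpsilon^{-1}=(\bA,-\bA\bV^\upsilon,-\bA\bX^\upsilon)$, and \eqref{cross} gives $(-\bA\bw)_\times\bA\bphi=\bA\bphi_\times\bw$ for all $\bw\in\RR^3$. This identification only serves to match notation.
\end{rem}

\subsection{Noise Free Propagation: the Jacobian is Enough}

\begin{prop}[Log-linearity]\label{prop:log}
For every IMU step $h$, every $\bT\in SE_2(3)$ and every $\bxi\in\RR^9$,
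\begin{equation}\label{loglin}
h\big(\bT\exp(\bxi)\big)=h(\bT)\exp(\bF\bxi).
\end{equation}
\end{prop}

\paragraph{Proof}
Let $(\bR,\bV,\bX)$ move along the curve $s\mapsto\bT\exp(s\bxi)$, and differentiate \eqref{step} by means of \eqref{curve}. Since $\bGamma^R\bR=\bR^+\bA$, and by \eqref{cross} for the first line,
\begin{equation}\label{jac}
\begin{aligned}
\ds\bR^+&=\bGamma^R\bR\,\bphi_\times\bR^\upsilon&&=\bR^+(\bA\bphi)_\times,\\
\ds\bV^+&=\bGamma^R\bR\,(\bv+\bphi_\times\bV^\upsilon)&&=\bR^+\bA(\bv+\bphi_\times\bV^\upsilon),\\
\ds\bX^+&=\bGamma^R\bR\,(\bx+\Delta t\,\bv+\bphi_\times\bX^\upsilon)&&=\bR^+\bA(\bx+\Delta t\,\bv+\bphi_\times\bX^\upsilon).
\end{aligned}
\end{equation}
This is \eqref{curve} with $\bF\bxi$ in place of $\bxi$. The image curve starts at $h(\bT)$, so by uniqueness it is $h(\bT)\exp(s\bF\bxi)$. Take $s=1$. $\blacksquare$

\begin{rem}\label{rem:credit}
Jacobians such as \eqref{jac} are routinely computed as first order approximations, see e.g.\ \cite{forster}. Their exactness is then established by a separate algebraic argument \cite{bb17,chang}. The proof above shows that the first order computation, carried out at every state, is already that argument. The underlying principle is classical: a smooth map from a connected manifold to a Lie group is determined by one value and its body frame (Darboux) derivative \cite[Ch.~3]{sharpe}. We need it only for curves, where it is uniqueness in \eqref{curve}. In estimation theory, the closest idea we know of is in \cite{liushen}, which relates exact linearization with state independent Jacobians to preintegration on manifolds with a connection.
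\end{rem}

\subsection{Noisy Propagation: the Accumulation Formula}

Let $h_k(\bT)=\bGamma_k\Phi(\bT)\bUpsilon_k$, $k\geq0$, be IMU steps, with matrices $\bF_k$ as in \eqref{F}. Following \cite{bb20}, we model noise as a factor on the right. The nominal and noisy trajectories are
\begin{equation}\label{model}
\bar\bT_{k+1}=h_k(\bar\bT_k),\qquad \bT_{k+1}=h_k(\bT_k)\exp(\bbeta_k),
\end{equation}
and the error $\bxi_k$ is any vector such that $\bT_k=\bar\bT_k\exp(\bxi_k)$. We set $\bF_i^k:=\bF_k\bF_{k-1}\cdots\bF_i$, with $\bF_i^k:=I_9$ if $i>k$.\footnote{The product defining $\bF_i^k$ is printed in \cite{bb20} with upper limit $k-1$. The convention here is the one that agrees with the recursion and the two step computation given there.}

\begin{prop}[Error accumulation]\label{prop:acc}
Under model \eqref{model}, for arbitrary $\bxi_0,\bbeta_0,\bbeta_1,\ldots\in\RR^9$ and all $k\geq0$,
\begin{equation}\label{onestep}
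\exp(\bxi_{k+1})=\exp(\bF_k\bxi_k)\exp(\bbeta_k),
\end{equation}
and, with $i$ increasing from left to right,
\begin{equation}\label{prod}
\boxed{\ \exp(\bxi_k)=\exp(\bF_0^{k-1}\bxi_0)\prod_{i=0}^{k-1}\exp(\bF_{i+1}^{k-1}\bbeta_i).\ }
\end{equation}
\end{prop}

\paragraph{Proof}
Suppose $\bT_k=\bar\bT_k\exp(\bzeta_0)\cdots\exp(\bzeta_m)$. As \eqref{loglin} holds at every $\bT$, we may take the exponentials out of $h_k(\bT_k)$ one at a time, starting from the right. This gives
\begin{equation}\label{peel}
\bT_{k+1}=\bar\bT_{k+1}\exp(\bF_k\bzeta_0)\cdots\exp(\bF_k\bzeta_m)\exp(\bbeta_k).
\end{equation}
With $m=0$ and $\bzeta_0=\bxi_k$ we get \eqref{onestep}. Formula \eqref{prod} is trivial for $k=0$, and \eqref{peel} carries it from $k$ to $k+1$. $\blacksquare$

\medskip
This is \cite[Prop.~5]{bb20}. It holds for each value of the noises, so in particular for the independent Gaussian noises considered there.

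\begin{rem}
The proof in \cite{bb20} uses four facts: $\Phi$ is an automorphism; $\Phi(\exp(\bxi))=\exp(F\bxi)$, which is read off the closed form of $\exp$; conjugation commutes with $\exp$; and conjugation acts on $\RR^9$ through the matrix $Ad$. The Galilean formulation shortens this as follows. Let $\bS=I_5+\Delta t\,\bN$, where the only nonzero entry of $\bN$ is $\bN_{45}=1$. One checks that $\Phi(\bT)=\bS^{-1}\bT\bS$, deduces that a step conjugates the error by the Galilean matrix $\bM=\bS\bUpsilon$, moves the conjugation inside $\exp$, and computes $\bM^{-1}\bxi^\wedge\bM=(\bF\bxi)^\wedge$. This last computation has the same content as \eqref{jac}, and some form of it is needed to identify $\bF$. Our proof keeps this computation alone. It does not factor $\Phi$, and it never leaves $SE_2(3)$.
\end{rem}

\begin{rem}
The discrete time group affine property, from which the automorphism route starts, is now a consequence. Any $\bE=(\exp_m(\bphi_\times),\bV,\bX)\in SE_2(3)$ equals $\exp(0,\bV,\bX)\exp(\bphi,0,0)$. Two uses of \eqref{loglin} show that $h(\bT)^{-1}h(\bT\bE)$ does not depend on $\bT$. Hence $h(\bT\bE)=h(\bT)h(I_5)^{-1}h(\bE)$.
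\end{rem}

\section{Conclusion}

We have reproved the exact error propagation and preintegration formulas of \cite{bb20} by direct differentiation. In nonrotating axes, the position differs from its preintegrated part by a uniform motion, and this gives \eqref{pre}. In the body frame, an IMU step has a constant Jacobian, so it maps exponential curves to exponential curves, and this gives \eqref{prod}. Group affine and Galilean structures remain valuable for designing estimators, but these two formulas can be derived and taught without them.

\begin{thebibliography}{99}

\bibitem{barfoot} T.~D. Barfoot and P.~T. Furgale. Associating uncertainty with three-dimensional poses for use in estimation problems. \emph{IEEE Trans. Robotics}, 30(3):679--693, 2014.

\bibitem{bb17} A.~Barrau and S.~Bonnabel. The invariant extended Kalman filter as a stable observer. \emph{IEEE Trans. Automatic Control}, 62(4):1797--1812, 2017.

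\bibitem{bb19} A.~Barrau and S.~Bonnabel. Linear observed systems on groups. \emph{Systems \& Control Letters}, 129:36--42, 2019.

\bibitem{bb20} A.~Barrau and S.~Bonnabel. A mathematical framework for IMU error propagation with applications to preintegration. In \emph{IEEE Int. Conf. Robotics and Automation}, pages 5732--5738, 2020. Propositions are numbered as in arXiv:2003.03908.

\bibitem{berkane} S.~Berkane. Aided inertial navigation systems: a tutorial using modern Lie group methods. arXiv:2603.07143, 2026.

\bibitem{brossard} M.~Brossard, A.~Barrau, P.~Chauchat, and S.~Bonnabel. Associating uncertainty to extended poses for on Lie group IMU preintegration with rotating Earth. \emph{IEEE Trans. Robotics}, 38(2):998--1015, 2022.

\bibitem{chang} L.~Chang and Y.~Luo. Log-linear error state model derivation without approximation for INS. arXiv:2208.03427, 2022.

\bibitem{delama} G.~Delama, A.~Fornasier, R.~Mahony, and S.~Weiss. Equivariant IMU preintegration with biases: a Galilean group approach. \emph{IEEE Robotics and Automation Letters}, 10(1):724--731, 2025.

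\bibitem{forster} C.~Forster, L.~Carlone, F.~Dellaert, and D.~Scaramuzza. On-manifold preintegration for real-time visual-inertial odometry. \emph{IEEE Trans. Robotics}, 33(1):1--21, 2017.

\bibitem{fourmy} M.~Fourmy, D.~Atchuthan, N.~Mansard, J.~Sol\`a, and T.~Flayols. Absolute humanoid localization and mapping based on IMU Lie group and fiducial markers. In \emph{IEEE-RAS Int. Conf. Humanoid Robots}, 2019.

\bibitem{goppert} J.~Goppert et al. A closed-form solution for the strapdown inertial navigation initial value problem. arXiv:2310.04886, 2023.

\bibitem{liushen} C.~Liu and Y.~Shen. On the existence of linear observed systems on manifolds with connection. \emph{IEEE Control Systems Letters}, 8:2607--2612, 2024.

\bibitem{long} A.~W. Long, K.~C. Wolfe, M.~J. Mashner, and G.~S. Chirikjian. The banana distribution is Gaussian: a localization study with exponential coordinates. In \emph{Robotics: Science and Systems}, 2012.

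\bibitem{lupton} T.~Lupton and S.~Sukkarieh. Visual-inertial-aided navigation for high-dynamic motion in built environments without initial conditions. \emph{IEEE Trans. Robotics}, 28(1):61--76, 2012.

\bibitem{mahony} R.~Mahony, J.~Kelly, and S.~Weiss. Galilean symmetry in robotics. arXiv:2510.10468, 2025.

\bibitem{sharpe} R.~W. Sharpe. \emph{Differential Geometry: Cartan's Generalization of Klein's Erlangen Program}. Springer, 1997.

\bibitem{wupan} Y.~Wu and X.~Pan. Velocity/position integration formula, Part I: application to in-flight coarse alignment. \emph{IEEE Trans. Aerospace and Electronic Systems}, 49(2):1006--1023, 2013.

\end{thebibliography}

\end{document}
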